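\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\rb}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\mysec}[1]{Section~\ref{sec:#1}}
\newcommand{\eq}[1]{Eq.~(\ref{eq:#1})}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{Learning the Interactions of All Bounded-order\\ Attractive Models in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study attractive models on $D$ binary variables, that is, log-supermodular models whose energy rewards groups of at most $r$ variables for being all zero or all one. They include graph cuts with arbitrary unary terms and all cubic submodular energies. For fixed $r$, we give an algorithm that uses time and independent samples polynomial in $D$ and $1/\varepsilon$. It returns interaction weights which, for some choice of unary terms, define a model within total variation distance $\varepsilon$ of the truth. Nothing is assumed about the graph, the size of the weights, the unary terms or the marginals. The algorithm is a stochastic gradient iteration that exchanges random clusters between two observations. For bounded weights, it also recovers the energy on typical configurations, up to an affine function, when the unary terms are redrawn for every pair of observations. In contrast, recovering even one weight from the sufficient statistics is \#BIS-hard. We compute the unary terms themselves only when no variable is nearly determined by the others; the general case is left open.
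\end{abstract}

\section{Introduction}
\label{sec:intro}

Log-supermodular distributions turn the submodular energies used in segmentation and denoising into probabilistic models~\cite{DK14}. Their modes are easy to find, but their parameters are hard to fit, because the likelihood contains the log-partition function. Already for graph cuts with unary terms of both signs, approximating this function is as hard as \#BIS, the problem of approximately counting independent sets in bipartite graphs~\cite{GJ07}. A recent algorithm does it in time $\exp(\tilde O(D^{1/3}))$ for $D$ variables~\cite{LY26}.

Shpakova and Bach~\cite{SB16} considered energies $\sum_k \alpha_k f_k(x) - t^\top x$ and replaced the log-partition function by an upper bound. They showed that with the L-field bound, optimizing out the unary terms $t$ sends the interaction weights $\alpha$ to zero. The perturb-and-MAP bound of~\cite{HJ12} avoids this collapse, but the resulting estimate need not approach the true $\alpha$. This leaves a basic question: can $\alpha$ be learned in polynomial time when $t$ is unknown?

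The standard alternatives cover only part of the model class. Maximum likelihood is tractable for cuts whose unary terms all have the same sign~\cite{JS93}. Pseudo-likelihood and related methods~\cite{Bes75,VMLC16,KM17} predict each variable from the others. Their general guarantees are exponential in the \emph{width}, the largest total weight at a variable, and extensions rely on random weights~\cite{GM24} or on spectral and mixing conditions~\cite{DKY25}. For Gaussian models, attractiveness is known to remove the need for conditioning assumptions~\cite{KKMM20}. We show that it is also enough for binary models. Our contributions are as follows:

\begin{itemize}
\item[--] In \mysec{poly}, we prove the stability result on which the analysis rests. Under any log-supermodular distribution, a polynomial of bounded degree that is nearly modular on two independent samples is nearly affine on all typical configurations.
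\item[--] In \mysec{stats}, we show that recovering a single weight from the expected sufficient statistics, which are the only input of the estimators of~\cite{SB16}, is \#BIS-hard.
\item[--] In Sections~\ref{sec:sgd} and~\ref{sec:vary}, we replace the perturbed MAP step by one exchange of clusters between two observations. For attractive models of bounded order with bounded weights, this learns the energy on typical configurations up to an affine function, even if $t$ is redrawn for each pair.
\item[--] In \mysec{main}, we prove our main result, Theorem~\ref{thm:main}. For \emph{every} attractive model of bounded order, we find in polynomial time the weights of a model that is close to it in total variation. Thus any property of $\alpha$ that can be certified from $N$ samples with unlimited computation is shared by an estimate computed in time polynomial in $N$ and $D$.
\item[--] In \mysec{unary}, we also recover $t$, provided that every variable has at least inverse-polynomial expected variance given the others. We do not know how to recover $t$ in general.
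\end{itemize}

\section{Log-supermodular and attractive models}
\label{sec:models}

This section fixes the model class and shows that its weights may be taken to be of polynomial size.

\subsection{Definitions}

Let $D \geqslant 2$, and write $\wedge$ and $\vee$ for the component-wise minimum and maximum on $\{0,1\}^D$. We identify binary vectors with sets. For $f:\{0,1\}^D \to \rb$, let
\[
\Delta f(x,x') = f(x) + f(x') - f(x \vee x') - f(x \wedge x').
\]
The function $f$ is submodular if $\Delta f \geqslant 0$. The distribution $p(x) = \exp(-f(x) - A(f))$ is then log-supermodular, where $A(f)$ is the log-partition function.

Fix an order $r \geqslant 2$. A \emph{factor} is a pair $k = (T,b)$ with $T \subset \{1,\dots,D\}$, $2 \leqslant |T| \leqslant r$ and $b \in \{0,1\}$. There are $K \leqslant 2D^r$ factors. Let $f_k(x) = -1$ if $x_d = b$ for all $d \in T$, and $f_k(x) = 0$ otherwise. These functions are submodular. An \emph{attractive model of order $r$} is a distribution $p_{\alpha,t} \propto \exp(-f_{\alpha,t})$ with
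\[
f_{\alpha,t}(x) = \sum_{k} \alpha_k f_k(x) - t^\top x, \qquad \alpha \in \rb_+^K, \quad t \in \rb^D .
\]

Throughout, $c_r$ denotes a constant that depends only on $r$ and may change from line to line. Running times count real arithmetic operations, evaluations of $\exp$ and random draws. We will use the elementary bound
\begin{equation}
\label{eq:tv}
\TV(p,p') \leqslant \E_p |R - 1| \qquad \mbox{whenever } p' \propto R\, p \mbox{ with } R \geqslant 0 .
\end{equation}

\subsection{Examples}

For $r=2$ we get all graph cuts with unary terms, that is, ferromagnetic Ising models with arbitrary fields. The energy is $-\sum_{i<j} J_{ij} x_i x_j$ plus an affine function, with $J_{ij} = \alpha_{(\{i,j\},0)} + \alpha_{(\{i,j\},1)}$. For $r=3$ we get all submodular polynomials of degree three~\cite{BM85}. Larger $r$ covers hypergraph cuts and coverage functions of bounded order, but not all submodular polynomials.

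To see why predicting one variable from the others is not enough, take two variables $i,j$ with $J_{ij} \in \{0,1\}$, and join each of them to $n$ further variables by cuts of weight one. The weight $J_{ij}$ appears only in the conditional distributions of $x_i$ and $x_j$. Both variables can be predicted from their neighbors with error $e^{-\Omega(n)}$, so these conditional distributions carry almost no information. Yet the two values of $J_{ij}$ give models at constant total variation distance.

\subsection{Large weights}

\begin{proposition}
\label{prop:cap}
For every attractive model $p$ of order $r$ and every $\Gamma > 0$, there is an attractive model $\tilde p$ of order $r$ with all weights at most $r \Gamma$ and $\TV(p,\tilde p) \leqslant 2^D e^{-\Gamma}$.
\end{proposition}

\begin{proof}
Write $x_d^{[1]} = x_d$ and $x_d^{[0]} = 1 - x_d$. For $k = (T,b)$ we have $f_k(x) = -\min_{d \in T} x_d^{[b]}$. This formula extends $f = f_{\alpha,t}$ to $[0,1]^D$. The extension is the Lov\'asz extension, so it has the same minimum as $f$~\cite{Bac13}.

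Now $\alpha_k f_k(x)$ is the maximum of $-\sum_{d \in T} w_{kd}\, x_d^{[b]}$ over $w_{kd} \geqslant 0$ with $\sum_d w_{kd} = \alpha_k$. By the minimax theorem, $w$ can be chosen so that the affine function $-\sum_{k,d} w_{kd}\, x_d^{[b]} - t^\top x$ has minimum $\min f$, say at the vertex $x^\ast$. Hence, for some $w_d \geqslant 0$,
\[
f(x) - \min f = \sum_{k=(T,b)} \ \sum_{d \in T} w_{kd} \big( x_d^{[b]} + f_k(x) \big) + \sum_d w_d\, |x_d - x^\ast_d| .
\]
This is a nonnegative combination of $\{0,1\}$-valued functions. Replace each coefficient by its minimum with $\Gamma$. The result is an attractive energy with weights at most $r\Gamma$. Both energies have minimum zero, and both are at least $\Gamma$ wherever they differ. The claim follows from \eq{tv}.
\end{proof}

\section{Nearly modular polynomials}
\label{sec:poly}

In this section $p$ is an arbitrary log-supermodular distribution. A \emph{pattern} is one of the events $\{x_i = 0\}$, $\{x_i = 1\}$ or $\{x_i = 1, x_j = 0\}$ with $i \neq j$. There are at most $2D^2$ patterns, and the complement of each is a sublattice, that is, it is closed under $\wedge$ and $\vee$. Our set of typical configurations is the sublattice
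\[
\Lc_\rho(p) = \{ x : x \mbox{ belongs to no pattern of probability less than } \rho \},
\qquad p(\Lc_\rho(p)) \geqslant 1 - 2D^2 \rho .
\]
Its individual points may be exponentially unlikely. Nevertheless, a polynomial that is small on average is small at every one of them.

\begin{proposition}
\label{prop:extra}
For every $\rho \in (0,1/2]$, every polynomial $P$ of degree at most $r$ and every $x \in \Lc_\rho(p)$,
\[
|P(x)| \leqslant (D/\rho)^{c_r} \, \|P\|_{L^2(p)} .
\]
\end{proposition}

The proof occupies Sections~\ref{sec:clean} to~\ref{sec:coef}.

\subsection{Removing rare patterns}
\label{sec:clean}

Let $\tau = \rho/(4D^2)$ and start with $\Lc = \{0,1\}^D$. While some pattern $E$ satisfies $0 < p(E \cap \Lc) < \tau$, replace $\Lc$ by $\Lc \setminus E$. The total mass removed is at most $\rho/2$. A pattern of probability at least $\rho$ is therefore never removed, and the final sublattice $\Lc$ contains $\Lc_\rho(p)$. Let $\mu = p(\cdot \,|\, \Lc)$, so that $\|P\|_{L^2(\mu)} \leqslant 2 \|P\|_{L^2(p)}$.

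Discard the variables that are constant on $\Lc$, and keep one variable from each group of variables that coincide on $\Lc$. Call the remaining set $V$. If $V$ is empty there is nothing to prove. Otherwise, viewed on $\{0,1\}^V$, the distribution $\mu$ has the following properties:
\begin{itemize}
\item[--] $\mu(x \vee x') \mu(x \wedge x') \geqslant \mu(x) \mu(x')$ for all $x,x'$;
\item[--] every pattern has probability either zero or at least $\tau$;
\item[--] the events $\{x_i = 0\}$, $\{x_i = 1\}$ and $\{x_i \neq x_j\}$, for $i \neq j$, have probability at least $\tau$.
\end{itemize}

Call $S \subset V$ an \emph{antichain} if $\mu(x_i = 1, x_j = 0) > 0$ for all distinct $i,j \in S$. When this probability is zero, $x_i x_j = x_i$ on $\Lc$. We may thus rewrite $P$, without changing its values on $\Lc$, as a multilinear polynomial of degree at most $r$ whose monomials are antichains. It remains to bound its coefficients by $(D/\tau)^{c_r} \|P\|_{L^2(\mu)}$. We set $\Lambda = \log(D/\tau) \geqslant 1$.

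\subsection{Threshold rules}

Order $V$, and let $(u_d)_{d \in V}$ be independent and uniform on $(0,1)$. A \emph{rule} is a family of thresholds $\theta_d \in [0,1]$, where $\theta_d$ is a function of $u_{<d}$ taking finitely many values. It produces the random vector $y_d = 1_{u_d \leqslant \theta_d}$, which we require to lie in $\Lc$ almost surely. We denote a rule by its output $y$. All rules use the same $u$. Define
\[
M_y = \frac{1}{\mu(y)} \prod_{d \in V} \theta_d^{\,y_d} (1-\theta_d)^{1-y_d},
\qquad \cost(y) = \E \log M_y .
\]
Taking the maximum or the minimum of the thresholds of two rules gives the rules $y \vee y'$ and $y \wedge y'$.

After a change of variables, rules are the sequential logistic perturbations of~\cite{HJ12}. The submodularity of the cost is not new: it underlies the variational principle of~\cite{LY26} and the transport proof of the four functions theorem in~\cite{GRST21}. We include the short proof.

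\begin{lemma}
\label{lem:rules}
\begin{itemize}
\item[(a)] Costs are nonnegative, and $\cost(y \vee y') + \cost(y \wedge y') \leqslant \cost(y) + \cost(y')$. In particular, an expression in $\wedge$ and $\vee$ costs at most the sum of the costs of its arguments, counted with multiplicity.
\item[(b)] If $\mu(E) > 0$, there is a rule $y[E]$ with values in $E$ and cost $\log (1/\mu(E))$.
\item[(c)] If $\cost(y) \leqslant \kappa$ with $\kappa \geqslant 1$, then for every function $P$ and every $\gamma > 0$ we have $|P(y)| \leqslant \gamma^{-1/2} e^{\kappa/\gamma} \|P\|_{L^2(\mu)}$ with probability at least $1 - 2\gamma$.
\end{itemize}
\end{lemma}

\begin{proof}
Integrating out the $u_d$ from last to first gives $\E [ 1_{y = x} / M_y ] \leqslant \mu(x)$ for every $x$. Hence
\begin{equation}
\label{eq:change}
\E [ F(y) / M_y ] \leqslant \E_\mu F \qquad \mbox{for all } F \geqslant 0 .
\end{equation}

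(a) Nonnegativity follows from \eq{change} with $F = 1$ and Jensen's inequality. At each $d$, the larger threshold produces the larger output. Passing to $y \vee y'$ and $y \wedge y'$ therefore only permutes the two pairs $(\theta_d, y_d)$ and $(\theta'_d, y'_d)$. Log-supermodularity then gives $M_{y \vee y'} M_{y \wedge y'} \leqslant M_y M_{y'}$.

(b) Take $\theta_d = \mu(x_d = 1 \,|\, x_{<d} = y_{<d}, E)$. Then $M_y = 1/\mu(E)$.

(c) We have $\E (\log M_y)_+ \leqslant \kappa + \E[1/M_y] \leqslant 2\kappa$. By Markov's inequality and \eq{change}, each of the events $\{M_y > e^{2\kappa/\gamma}\}$ and $\{P(y)^2/M_y > \|P\|^2_{L^2(\mu)}/\gamma\}$ has probability at most $\gamma$.
\end{proof}

\subsection{Isolating the variables}

The next lemma shows that, within any set of variables, most can be changed one at a time at small cost, with side effects that do not overlap.

\begin{lemma}
\label{lem:split}
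For every nonempty $S \subset V$ there are rules $a^i \leqslant b^i$, $i \in S$, such that the random sets $C_i = b^i \setminus a^i$ are almost surely pairwise disjoint with $C_i \cap S = \{i\}$, and
\[
\sum_{i \in S} \big[ \cost(a^i) + \cost(b^i) \big] \leqslant 4 |S| \Lambda .
\]
\end{lemma}

\begin{proof}
We maintain a partition of $S$ into deterministic blocks. Each block $G$ has rules $a \leqslant b$ with $(b \setminus a) \cap S = G$, and the sets $b \setminus a$ of different blocks are disjoint.

Let $y^+ = \bigvee_{i \in S} y[x_i = 1]$ and $y^- = \bigwedge_{i \in S} y[x_i = 0]$. We start with the single block $S$ and the pair $(y^+ \wedge y^-, y^+ \vee y^-)$, of total cost at most $2|S| \log(1/\tau)$.

Consider a block $G$ of size $g \geqslant 2$. The vector $x_G$ is nonconstant with probability at least $\tau$. So there is $G' \subset G$, of some size $0 < g' < g$, such that the event $E = \{x \cap G = G'\}$ has probability at least $\tau / \big( g \binom{g}{g'} \big)$. With $y = y[E]$, give the pair $(a \wedge y, b \wedge y)$ to $G'$ and the pair $(a \vee y, b \vee y)$ to $G \setminus G'$. Their differences are $(b \setminus a) \cap y$ and $(b \setminus a) \setminus y$, so the invariant is preserved. By Lemma~\ref{lem:rules}, the total cost increases by at most $2 \log \big( g \binom{g}{g'} / \tau \big)$.

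After $|S| - 1$ splits all blocks are singletons, and the binomial coefficients multiply to $|S|!$. The final cost is at most $4|S| \log(1/\tau) + 2|S| \log |S| + 2 \log |S|! \leqslant 4|S|\Lambda$.
\end{proof}

We now assign levels. Let $S_1 = V$. Apply Lemma~\ref{lem:split} to $S_l$, give level $l$ to every $i \in S_l$ whose pair costs at most $8\Lambda$, and keep that pair. Let $S_{l+1}$ be the rest of $S_l$. Since $|S_{l+1}| \leqslant |S_l|/2$, there are at most $1 + \log_2 D$ levels. Every $i \in V$ now has rules $a^i \leqslant b^i$ of cost at most $8\Lambda$, and
\begin{equation}
\label{eq:levels}
\begin{array}{l}
C_i \mbox{ consists of $i$ and of variables of strictly lower level,} \\
\mbox{the sets $C_i$ of variables of the same level are disjoint.}
\end{array}
\end{equation}

\subsection{Bounding the coefficients}
\label{sec:coef}

\begin{proof}[Proof of Proposition~\ref{prop:extra}]
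Let $P$ have antichain monomials and degree at most $m$, with $1 \leqslant m \leqslant r$. For $\mathbf{i} = (i_1,\dots,i_m) \in V^m$, let $P_{\mathbf{i}}$ be the coefficient of $x_{i_1} \cdots x_{i_m}$, taken to be zero if an index repeats.

\emph{Extracting one coefficient.} Fix $\mathbf{i}$ with $P_{\mathbf{i}} \neq 0$, so that its entries form an antichain. For $m \geqslant 2$, define
\[
y^h = \bigwedge_{g \neq h} y[x_{i_h} = 1, x_{i_g} = 0], \qquad
\bar y = \bigvee_{g < h} (y^g \wedge y^h), \qquad R_h = y^h \setminus \bar y .
\]
The sets $R_1,\dots,R_m$ are disjoint and $i_h \in R_h$. For $e \in \{0,1\}^m$, let $z^e = \bar y \vee \bigvee_h (y^h \wedge v^h)$, where $v^h = a^{i_h}$ if $e_h = 0$ and $v^h = b^{i_h}$ if $e_h = 1$. For $m = 1$, simply let $z^0 = a^{i_1}$, $z^1 = b^{i_1}$ and $R_1 = V$.

In both cases $\cost(z^e) \leqslant 9r^3 \Lambda$, and changing $e_h$ from $0$ to $1$ adds exactly the set $C_{i_h} \cap R_h$ to $z^e$. These $m$ sets are disjoint and $P$ has degree at most $m$, so
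\[
\sum_{e \in \{0,1\}^m} (-1)^{m - |e|} P(z^e) = \sum_{\mathbf{j} \in \prod_h (C_{i_h} \cap R_h)} P_{\mathbf{j}} .
\]
Apply Lemma~\ref{lem:rules}(c) to each $z^e$ with $\gamma = 2^{-r-2}$. With probability at least $1/2$, the left-hand side is at most $\eta = (D/\tau)^{c_r} \|P\|_{L^2(\mu)}$ in absolute value. The right-hand side contains the term $P_{\mathbf{i}}$. Therefore
\begin{equation}
\label{eq:one}
|P_{\mathbf{i}}| \leqslant \eta + 2\, \E \sum_{\mathbf{j} \in \prod_h C_{i_h}, \ \mathbf{j} \neq \mathbf{i}} |P_{\mathbf{j}}| ,
\end{equation}
and this is trivially true when $P_{\mathbf{i}} = 0$.

\emph{Summing over levels.} For a vector of levels $\mathbf{l} = (l_1,\dots,l_m)$, let $N(\mathbf{l})$ be the sum of $|P_{\mathbf{i}}|$ over the tuples with these levels. By \eq{levels}, the products $\prod_h C_{i_h}$ of these tuples are disjoint. Moreover, each $\mathbf{j}$ in \eq{one} has a level vector $\mathbf{l}' \leqslant \mathbf{l}$ with $\mathbf{l}' \neq \mathbf{l}$. Summing \eq{one} gives
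\[
N(\mathbf{l}) \leqslant D^m \eta + 2 \sum_{\mathbf{l}' \leqslant \mathbf{l}, \ \mathbf{l}' \neq \mathbf{l}} N(\mathbf{l}') .
\]
Write $|\mathbf{l}| = \sum_h l_h$. Over the same range of $\mathbf{l}'$, we have $\sum (8m)^{|\mathbf{l}'| - |\mathbf{l}|} \leqslant (1 - \frac{1}{8m})^{-m} - 1 \leqslant 1/7$. Induction on $|\mathbf{l}|$ then yields $N(\mathbf{l}) \leqslant D^m \eta \, (8m)^{|\mathbf{l}|}$. Since $|\mathbf{l}| \leqslant m(1 + \log_2 D)$, all coefficients of degree $m$ are at most $(D/\tau)^{c_r} \|P\|_{L^2(\mu)}$.

\emph{Lowering the degree.} Deleting the terms of degree $m$ thus increases the $L^2(\mu)$ norm by a factor of at most $(D/\tau)^{c_r}$. We repeat the argument for $m = r, r-1, \dots, 1$. What remains is the constant term, whose absolute value equals its norm.
\end{proof}

\subsection{From nearly modular to nearly affine}

\begin{proposition}
\label{prop:affine}
Let $q$ be a polynomial of degree at most $r$ and let $\rho \in (0,1/2]$. There is an affine function $\ell$, with $\|\ell\|_\infty \leqslant (2D+1) \|q\|_\infty$ on $\{0,1\}^D$, such that
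\[
|q(x) - \ell(x)| \leqslant (D/\rho)^{c_r} \, \|\Delta q\|_{L^2(p \otimes p)} \qquad \mbox{for all } x \in \Lc_\rho(p).
\]
\end{proposition}

\begin{proof}
We may assume that $\Lc_\rho(p)$ is nonempty. The function $\Delta q$ has degree at most $r$ in each argument. Applying Proposition~\ref{prop:extra} to each argument in turn gives $|\Delta q| \leqslant \zeta$ on $\Lc_\rho(p)^2$, where $\zeta = (D/\rho)^{c_r} \|\Delta q\|_{L^2(p \otimes p)}$.

Take a maximal chain $w^0 < \dots < w^n$ in $\Lc_\rho(p)$, so that $n \leqslant D$. Let $\ell$ be the affine function that agrees with $q$ on this chain and depends on one chosen variable from each $w^h \setminus w^{h-1}$. Its slopes are at most $2\|q\|_\infty$, which gives the bound on $\|\ell\|_\infty$.

Put $g = q - \ell$ and let $x \in \Lc_\rho(p)$. By maximality, $(x \wedge w^h) \vee w^{h-1}$ is either $w^{h-1}$ or $w^h$, and $g$ vanishes at both. Hence
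\[
|g(x \wedge w^h) - g(x \wedge w^{h-1})| = |\Delta q(x \wedge w^h, w^{h-1})| \leqslant \zeta .
\]
Since $x \wedge w^0 = w^0$ and $x \wedge w^n = x$, summing over $h$ gives $|g(x)| \leqslant D \zeta$.
\end{proof}

\section{Parameter learning without the log-partition function}
\label{sec:learning}

We first explain why the data should not be reduced to its sufficient statistics, and then learn from pairs of observations.

\subsection{Learning from the sufficient statistics}
\label{sec:stats}

Consider the energy $a\, \phi(x) - t^\top x$, where $\phi$ is the cut function of a known graph with at least one edge and $a \geqslant 0$ is a single weight. Any estimator obtained by substituting a bound for $A(f)$ in the likelihood sees only the averages of $\phi(x)$ and $x$. The following result adapts the reductions of~\cite{BGS14,Mon15}, which concern repulsive models.

\begin{proposition}
\label{prop:hard}
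Suppose that a randomized algorithm is given the graph, numbers $W$ and $\varepsilon$, and rationals $(e,m)$ equal to $(\E \phi(x), \E x)$ under some model with $0 \leqslant a \leqslant W$ and $\|t\|_\infty \leqslant W$. Suppose that it returns $a$ within $\varepsilon$ with probability at least $3/4$, in time polynomial in $W$, $1/\varepsilon$ and the input length. Then \#BIS has a fully polynomial randomized approximation scheme.
\end{proposition}

\begin{proof}
After complementing one side of a bipartite graph and orienting the edges towards that side, its independent sets are the zeros of $\sum_{(i,j)} x_i (1 - x_j)$. Multiply this function by $2\bar a$, with $\bar a = D + \lceil \log(1/\varepsilon) \rceil$. The result has the form $f = \bar a \phi - \bar t^{\,\top} x$, and $A(f)$ is within $\varepsilon$ of the logarithm of the count. It suffices to approximate $A(f)$ within $O(\varepsilon)$.

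For $m \in (0,1)^D$, let $\Psi_a(m) = \max \{ \Ent(\nu) - a\, \E_\nu \phi : \E_\nu x = m \}$, where $\Ent$ is the entropy. We use standard facts on exponential families~\cite{WJ08}. The maximizer is the unique model with weight $a$ and marginals $m$. If $t$ is its unary term and $e(a)$ its expected cut, then $\nabla_m \Psi_a = -t$ and $\partial_a \Psi_a = -e(a)$. The function $\Psi_a$ is concave, and $A(f) = \max_m \Psi_{\bar a}(m) + \bar t^{\,\top} m$.

Since $\phi$ is not affine, $e(a)$ is continuous and strictly decreasing. The values $e(0)$ and $\Psi_0(m)$ are explicit, because $a = 0$ gives a product distribution. The Lov\'asz extension $\phi(m)$ is the smallest value of $\E_\nu \phi$ with marginals $m$. Comparing with a minimizer gives $0 \leqslant e(a) - \phi(m) \leqslant D/a$. Writing $a(e)$ for the inverse function, we obtain
\[
\Psi_{\bar a}(m) = \Psi_0(m) - \bar a\, \phi(m) - \int_{\phi(m)}^{e(0)} \min\{ \bar a, a(e) \} \, de .
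\]

Let $\gamma$ be a small inverse polynomial in $D/\varepsilon$, and restrict to $m \in [\gamma, 1-\gamma]^D$ and $e \geqslant \phi(m) + \gamma$. The first restriction changes the maximum by at most $\gamma$ times a polynomial in $D$ and $\bar a$, by concavity. The second changes the integral by at most $\bar a \gamma$. In this range $a(e) \leqslant D/\gamma$. Also $|t_d| \leqslant aD + \log(1/\gamma)$, because every conditional log-odds of $x_d$ is within $aD$ of $t_d$. So the assumed algorithm, amplified by taking medians, evaluates the integrand in polynomial time. The integrand is monotone and bounded, so a Riemann sum gives $\Psi_{\bar a}(m)$ to any inverse-polynomial accuracy.

It remains to maximize a concave function with a polynomial Lipschitz constant from such evaluations. Average the function over a small cube. Each partial derivative of the average is an expected difference quotient, so projected stochastic gradient ascent~\cite{NJLS09} finds the maximum within $\varepsilon$ in polynomial time.
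\end{proof}

\subsection{Learning from pairs with stochastic gradients}
\label{sec:sgd}

Let $x,x'$ be independent samples from $p_{\alpha,t}$, and put $F_k(x,x') = f_k(x) + f_k(x')$. Given the sum $x + x'$, the pair has a distribution proportional to $\exp(-\alpha^\top F(x,x'))$, in which $t$ does not appear. Eliminating nuisance parameters by conditioning is classical~\cite{Cha80}, and exchanges of a single variable between two samples are used for graphical models in~\cite{YNL18}. We need to exchange whole clusters. We use the two-replica move of~\cite{RMC98}, in the representation of~\cite{ES88}.

\paragraph{Cluster swap with weights $\beta$.} Let $I = \{d : x_d \neq x'_d\}$. Each factor $k = (T,b)$ with $T \cap I \neq \emptyset$ and $F_k(x,x') = -1$ is declared open with probability $1 - e^{-\beta_k}$, independently. An open factor joins the variables of $T \cap I$, and the connected components of $I$ are the \emph{clusters}. On each cluster, exchange the values of $x$ and $x'$ with probability $1/2$, independently. Call the result $(y,y')$.

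\medskip
Let $\mathcal{A} \subset [0,W]^K$, with $W \geqslant 1$, be a closed convex set containing $\alpha$. It may be the whole box, or it may tie weights together as in~\cite{SB16}. The algorithm is contrastive divergence~\cite{Hin02} with one cluster swap:

\begin{itemize}
\item \textbf{Input}: $H$ pairs of observations, and the set $\mathcal{A}$.
\item \textbf{Initialization}: any $\beta^1 \in \mathcal{A}$.
\item \textbf{Iterations}: for $h = 1, \dots, H$,
\begin{itemize}
\item apply the cluster swap with weights $\beta^h$ to the $h$-th pair $(x,x')$, obtaining $(y,y')$;
\item let $\beta^{h+1}$ be the projection onto $\mathcal{A}$ of $\beta^h - \frac{W}{\sqrt{H}} \big[ F(x,x') - F(y,y') \big]$.
\end{itemize}
\item \textbf{Output}: $\beta = \beta^h$, for $h$ uniform in $\{1,\dots,H\}$.
\end{itemize}

The analysis uses no mixing property of the swap. One step already points towards $\alpha$ on average, by an amount that controls how far the error is from being modular.

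\begin{proposition}
\label{prop:swap}
Let $\alpha,\beta \in [0,W]^K$, $p = p_{\alpha,t}$ and $q = \sum_k (\beta_k - \alpha_k) f_k$. Apply the swap with weights $\beta$ to $(x,x') \sim p \otimes p$, and let $\xi = (\beta - \alpha)^\top [F(x,x') - F(y,y')]$. Then
\[
\|\Delta q\|^2_{L^2(p \otimes p)} \leqslant (D+1)^r (2 + WK) \, \E \xi .
\]
\end{proposition}

\begin{proof}
Fix the sum $x + x'$, which the swap preserves and which determines $I$. If $T \cap I = \emptyset$, then $F_k$ is constant. Otherwise $F_k \in \{0,-1\}$, and $F_k = -1$ exactly when $x$ equals $b$ on $T \setminus I$ and is constant on $T \cap I$.

Give a pair together with a set $O$ of factors meeting $I$ the weight $\prod_{k \in O} (e^{\beta_k} - 1) 1_{F_k = -1}$. Summing over $O$ gives a multiple of $\exp(-\beta^\top F)$. Given the pair, $O$ is distributed as the set of open factors. Given $O$, the restriction of $x$ to $I$ is uniform among the vectors that are constant on each cluster. The swap draws from these two conditional distributions in turn, so it is reversible for $\exp(-\beta^\top F)$.

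The input is instead distributed as $\exp(-\alpha^\top F)$. Exchanging input and output therefore multiplies their joint probability by $e^{-\xi}$, and so $\E e^{-\xi} = 1$. We have $|\xi| \leqslant WK$, and $s - 1 + e^{-s} \geqslant s^2/(2 + |s|)$ for all real $s$. Hence
\[
\E \xi = \E [ \xi - 1 + e^{-\xi} ] \geqslant \E \xi^2 / (2 + WK) .
\]

Now fix $x$, $x'$ and $O$. Then $\xi = q(x) + q(x') - q(y) - q(y')$ is a polynomial of degree at most $r$ in at most $D$ fair signs. It has at most $(D+1)^r$ nonzero Fourier coefficients, so the Cauchy--Schwarz inequality gives $\max \xi^2 \leqslant (D+1)^r \, \E[\xi^2 \,|\, x,x',O]$. Since $x$ is constant on each cluster, one choice of signs gives $(y,y') = (x \vee x', x \wedge x')$. For this choice $\xi = \Delta q(x,x')$. Taking expectations concludes the proof.
\end{proof}

\subsection{Unary terms that change from pair to pair}
\label{sec:vary}

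In segmentation, the unary terms depend on the image, and two independent labelings of one image share them. We therefore allow each pair to come with its own unobserved $t$, drawn independently from an arbitrary distribution $\mathcal{P}$ on $\rb^D$. Given $t$, the two observations are independent samples from $p_{\alpha,t}$. Identically distributed data is the case where $\mathcal{P}$ is a point mass.

\begin{theorem}
\label{thm:vary}
Let $\alpha \in \mathcal{A} \subset [0,W]^K$, let $\rho,\varepsilon,\delta \in (0,1/2]$, and run the algorithm on $H \geqslant (DW/(\rho\varepsilon\delta))^{c_r}$ pairs. With probability at least $1 - \delta$ over the run and a fresh $t \sim \mathcal{P}$, there is an affine function $\ell$ with $\|\ell\|_\infty \leqslant (2D+1)WK$ such that
\[
| f_{\beta,t}(x) - f_{\alpha,t}(x) - \ell(x) | \leqslant \varepsilon \qquad \mbox{for all } x \in \Lc_\rho(p_{\alpha,t}) .
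\]
\end{theorem}

\begin{proof}
Let $\xi_h$ be the value of $\xi$ at iteration $h$. The entries of $F(x,x') - F(y,y')$ lie in $\{-1,0,1\}$ and the projection is nonexpansive, so
\[
\|\beta^{h+1} - \alpha\|_2^2 \leqslant \|\beta^h - \alpha\|_2^2 - 2 W \xi_h / \sqrt{H} + W^2 K / H .
\]
Summing over $h$ gives $\frac{1}{H} \sum_h \xi_h \leqslant WK/\sqrt{H}$. The iterate $\beta^h$ is independent of the $h$-th pair and of its unary term. For the output $\beta$ and $q = f_{\beta,t} - f_{\alpha,t}$, Proposition~\ref{prop:swap} thus gives
\begin{equation}
\label{eq:rate}
\E \, \|\Delta q\|^2_{L^2(p_{\alpha,t} \otimes p_{\alpha,t})} \leqslant (D+1)^r (2 + WK) \, WK / \sqrt{H} .
\end{equation}
The theorem follows from Markov's inequality and Proposition~\ref{prop:affine}.
\end{proof}

\paragraph{Comparison with sufficient statistics.} The models queried in the proof of Proposition~\ref{prop:hard} satisfy $\E \phi(x) - \phi(m) \geqslant \gamma$. Some edge then takes each of the values $(1,0)$ and $(0,1)$ with probability at least $\gamma/D^2$, so $\E \Delta \phi \geqslant 4\gamma^2/D^4$. By \eq{rate}, the algorithm with tied weights recovers $a$ in polynomial time. Thus the same estimation problems are easy from samples and \#BIS-hard from exact sufficient statistics.

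\paragraph{Individual edges.} For $r = 2$, let $\rho_{ij}(p)$ be the smallest probability among the events $\{x_i = 1, x_j = 0\}$, $\{x_i = 0, x_j = 1\}$, $\{x_i \neq x_d\}$ and $\{x_j \neq x_d\}$, for $d \notin \{i,j\}$. Let $\hat J$ be the couplings defined by the output $\beta$.

\begin{corollary}
Let $r = 2$, $\alpha \in \mathcal{A}$ and $\rho_0,\varepsilon,\delta \in (0,1/2]$. With a number of pairs polynomial in $DW/(\rho_0 \varepsilon \delta)$, with probability at least $1 - \delta$, we have $|\h{J}_{ij} - J_{ij}| \leqslant \varepsilon$ for all $i,j$ such that $\E_t\, \rho_{ij}(p_{\alpha,t}) \geqslant \rho_0$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:vary} with $\rho = \rho_0/(8D^2)$, accuracy $\varepsilon/4$ and failure probability $\delta \rho_0/2$. With probability at least $1 - \delta$, its conclusion fails only on a set of $t$ of measure less than $\rho_0/2$. For each $i,j$ as in the statement, it then holds for some $t$ with $\rho_{ij}(p_{\alpha,t}) \geqslant \rho_0/2$. For this $t$, all the events defining $\rho_{ij}$ meet $\Lc = \Lc_\rho(p_{\alpha,t})$.

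Let $w^i$ be the smallest element of $\Lc$ containing $i$. Its intersection with the largest element of $\Lc$ not containing $i$ is $w^i \setminus \{i\}$, because no other variable coincides with $x_i$ on $\Lc$. So $w^i \setminus \{i\} \in \Lc$, and $j \notin w^i$. The same holds with $i$ and $j$ exchanged. For $x = (w^i \setminus \{i\}) \cup (w^j \setminus \{j\})$, the four sets $x$, $x \cup \{i\}$, $x \cup \{j\}$ and $x \cup \{i,j\}$ therefore lie in $\Lc$. The second difference of $f_{\beta,t} - f_{\alpha,t} - \ell$ on them is $J_{ij} - \hat J_{ij}$.
\end{proof}

\subsection{Learning every attractive model}
\label{sec:main}

We return to identically distributed data. Theorem~\ref{thm:vary} says nothing about atypical configurations, where the learned energy could have a spurious mode. We remove such modes by penalizing the patterns that are absent from the data.

\begin{theorem}
\label{thm:main}
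Fix $r \geqslant 2$. There is a randomized algorithm with the following property. Given $\varepsilon,\delta \in (0,1/2]$ and independent samples from any attractive model $p$ of order $r$, it uses at most $(D/(\varepsilon\delta))^{c_r}$ samples and operations, and returns $\hat\alpha \in \rb_+^K$. With probability at least $1 - \delta$, there exists $t^\ast \in \rb^D$ such that
\[
\TV(p, p_{\hat\alpha, t^\ast}) \leqslant \varepsilon .
\]
\end{theorem}

\begin{proof}
Suppose first that $p = p_{\alpha,t}$ with $\alpha \in [0,W]^K$ for a known $W \geqslant 1$. Set
\[
N_0 = \lceil 16 D^2/(\varepsilon\delta) \rceil, \qquad \rho = \delta/(8D^2 N_0), \qquad B = (2D+2) WK .
\]
Compute $\beta$ as in Theorem~\ref{thm:vary}, with $\mathcal{A} = [0,W]^K$, this $\rho$, accuracy $\varepsilon/8$ and failure probability $\delta/4$. Draw $N_0$ further samples, and let $\mathcal{E}$ be the set of patterns that none of them belongs to. For each pattern $\{x_i = 1, x_j = 0\}$ in $\mathcal{E}$, add $B$ to the weight of the factor $(\{i,j\},1)$. Return the resulting vector $\hat\alpha$.

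Let $\hat\Lc$ be the set of configurations outside all patterns of $\mathcal{E}$. We have
\[
\E\, [1 - p(\hat\Lc)] \leqslant \sum_E p(E) (1 - p(E))^{N_0} \leqslant 2D^2/N_0,
\]
where the sum is over all patterns. So $p(\hat\Lc) \geqslant 1 - \varepsilon/2$, except with probability $\delta/4$. Also, except with probability $2D^2 \rho N_0 = \delta/4$, every pattern of probability less than $\rho$ is in $\mathcal{E}$, and then $\hat\Lc \subset \Lc_\rho(p)$.

Assume that these two events hold, together with the conclusion of Theorem~\ref{thm:vary}. Let $q = f_{\beta,t} - f_{\alpha,t}$. Since $x_i(1 - x_j) = x_i + f_{(\{i,j\},1)}(x)$, the energy
\[
f_{\beta,t} - \ell + B \sum_{E \in \mathcal{E}} 1_E
\]
equals $f_{\hat\alpha,t^\ast}$ up to a constant, for some $t^\ast$. Its distribution is proportional to $R\,p$, with
\[
R = \exp\Big(-(q - \ell) - B \sum_{E \in \mathcal{E}} 1_E\Big).
\]
On $\hat\Lc$ we have $|\log R| \leqslant \varepsilon/8$. Elsewhere $R \leqslant 1$, because $\|q - \ell\|_\infty \leqslant B$. By \eq{tv},
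\[
\TV(p, p_{\hat\alpha,t^\ast}) \leqslant e^{\varepsilon/8} - 1 + \varepsilon/2 \leqslant 3\varepsilon/4 .
\]
This holds with probability at least $1 - 3\delta/4$, and the number $N$ of samples used is at most $(DW/(\varepsilon\delta))^{c_r}$.

For an arbitrary $p$, run the same procedure with $W = r\Gamma$ and $\Gamma = C (D + \log \frac{1}{\varepsilon\delta})$. If $C$ is large enough in terms of $r$, then $2^D e^{-\Gamma} \leqslant \min\{\varepsilon/4, \delta/(4N)\}$. Let $\tilde p$ be the model of Proposition~\ref{prop:cap}. The $N$ samples from $p$ can be coupled with $N$ samples from $\tilde p$ so that they all agree, except with probability $\delta/4$. The first part applies to $\tilde p$, and $\TV(p,\tilde p) \leqslant \varepsilon/4$.
\end{proof}

Some weights cannot be identified, for instance those between variables that almost always agree. The next corollary shows that the algorithm matches every other procedure on each instance, up to a polynomial.

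\begin{corollary}
Let $p$ be an attractive model of order $r$, and let $\mathcal{B} \subset \rb_+^K$ be any set of weights. Suppose that some test, with $N$ samples and unlimited computation, accepts $p$ with probability at least $2/3$ and accepts each $p_{\alpha',t'}$ with $\alpha' \notin \mathcal{B}$ with probability at most $1/3$. Then the algorithm of Theorem~\ref{thm:main}, run with $\varepsilon = 1/(4N)$, returns $\hat\alpha \in \mathcal{B}$ with probability at least $1 - \delta$.
\end{corollary}

\begin{proof}
If $\TV(p, p_{\hat\alpha,t^\ast}) \leqslant 1/(4N)$, the test accepts $p_{\hat\alpha,t^\ast}$ with probability at least $2/3 - 1/4 > 1/3$.
\end{proof}

\subsection{Recovering the unary terms}
\label{sec:unary}

Theorem~\ref{thm:main} does not compute $t^\ast$. We can do so under a condition that holds on average, rather than for all configurations. Let $v_d(p) = \E_p \mathrm{Var}(x_d \,|\, x_{-d})$, where $x_{-d}$ denotes the other variables. Bounds on the width and on the unary terms imply a lower bound on $v_d(p)$, but the converse is false.

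\begin{proposition}
Let $p$ be an attractive model of order $r$ with $v_d(p) \geqslant v$ for all $d$, where $v > 0$ is known. With $(D/(v\varepsilon\delta))^{c_r}$ samples and operations, one can compute $(\hat\alpha,\hat t)$ such that $\TV(p, p_{\hat\alpha,\hat t}) \leqslant \varepsilon$ with probability at least $1 - \delta$.
\end{proposition}

\begin{proof}
Let $\gamma = \varepsilon/(4D)$. Apply Theorem~\ref{thm:main} with accuracy $\gamma v/24$ and failure probability $\delta/2$, and write $p^\ast = p_{\hat\alpha,t^\ast}$. Since $v_d$ is the least squared error in predicting $x_d$ from $x_{-d}$, we have $v_d(p^\ast) \geqslant v/2$.

Under $p^\ast$, the conditional log-odds of $x_d$ is $t^\ast_d + h_d(x)$, where $h_d$ is computable from $\hat\alpha$. Let $\sigma$ be the sigmoid function and
\[
G_d(s) = \E_{p^\ast} [ \sigma(s + h_d(x)) - x_d ].
\]
Then $G_d(t^\ast_d) = 0$ and $G_d'(s) \geqslant e^{-|s - t^\ast_d|} v_d(p^\ast)$, so $\pm G_d(t^\ast_d \pm \gamma) \geqslant \gamma v/6$. Replacing $p^\ast$ by $p$ changes $G_d$ by at most $\gamma v/12$.

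Now replace $p$ by the empirical distribution of polynomially many fresh samples. By Hoeffding's inequality, with probability at least $1 - \delta/2$, each of the resulting increasing functions has its root within $\gamma$ of $t^\ast_d$. Bisection gives $\hat t$ with $\|\hat t - t^\ast\|_\infty \leqslant 2\gamma$. By \eq{tv}, $\TV(p, p_{\hat\alpha,\hat t}) \leqslant \gamma v/24 + e^{\varepsilon/2} - 1 \leqslant \varepsilon$.
\end{proof}

Removing the condition on $v$ would solve another problem. Given a known attractive energy $f$ and samples $x$ from its distribution, add a variable $x_0$ and output $(1,x)$ or $(0,0)$ with probability $1/2$ each. This distribution is a limit of attractive models, and its energy difference between $(1,x)$ and $(0,0)$ is $f(x) + A(f)$. A method that returns all parameters would therefore estimate $A(f)$ from samples. We know neither a polynomial-time algorithm nor a hardness result for this task.

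\section{Conclusion}

We have shown that the interaction weights of attractive models of bounded order can be learned in polynomial time, with no condition on the model. The difficulty of the log-partition function is unavoidable once the data are reduced to sufficient statistics, but it disappears for the weights when observations are compared in pairs. Our exponents are large and have not been optimized. Three questions remain open: recovering all unary terms in general, learning from noisy or incomplete observations, and treating arbitrary submodular polynomials, to which \mysec{poly} applies but for which we have no cluster move.

\begin{thebibliography}{99}

\bibitem{Bac13} F.~Bach. Learning with submodular functions: a convex optimization perspective. \emph{Foundations and Trends in Machine Learning}, 6(2--3), 2013.

\bibitem{Bes75} J.~Besag. Statistical analysis of non-lattice data. \emph{The Statistician}, 24(3), 1975.

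\bibitem{BM85} A.~Billionnet and M.~Minoux. Maximizing a supermodular pseudoboolean function: a polynomial algorithm for supermodular cubic functions. \emph{Discrete Applied Mathematics}, 12(1), 1985.

\bibitem{BGS14} G.~Bresler, D.~Gamarnik, and D.~Shah. Hardness of parameter estimation in graphical models. In \emph{Adv. NIPS}, 2014.

\bibitem{Cha80} G.~Chamberlain. Analysis of covariance with qualitative data. \emph{Review of Economic Studies}, 47(1), 1980.

\bibitem{DKY25} C.~Daskalakis, V.~Kandiros, and R.~Yao. Estimating Ising models in total variation distance. arXiv:2511.21008, 2025.

\bibitem{DK14} J.~Djolonga and A.~Krause. From MAP to marginals: variational inference in Bayesian submodular models. In \emph{Adv. NIPS}, 2014.

\bibitem{ES88} R.~G. Edwards and A.~D. Sokal. Generalization of the Fortuin--Kasteleyn--Swendsen--Wang representation and Monte Carlo algorithm. \emph{Physical Review D}, 38(6), 1988.

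\bibitem{GM24} J.~Gaitonde and E.~Mossel. A unified approach to learning Ising models: beyond independence and bounded width. In \emph{Proc. STOC}, 2024.

\bibitem{GJ07} L.~A. Goldberg and M.~Jerrum. The complexity of ferromagnetic Ising with local fields. \emph{Combinatorics, Probability and Computing}, 16(1), 2007.

\bibitem{GRST21} N.~Gozlan, C.~Roberto, P.-M. Samson, and P.~Tetali. Transport proofs of some discrete variants of the Pr\'ekopa--Leindler inequality. \emph{Annali della Scuola Normale Superiore di Pisa}, 22, 2021.

\bibitem{HJ12} T.~Hazan and T.~Jaakkola. On the partition function and random maximum a-posteriori perturbations. In \emph{Proc. ICML}, 2012.

\bibitem{Hin02} G.~E. Hinton. Training products of experts by minimizing contrastive divergence. \emph{Neural Computation}, 14(8), 2002.

\bibitem{JS93} M.~Jerrum and A.~Sinclair. Polynomial-time approximation algorithms for the Ising model. \emph{SIAM Journal on Computing}, 22(5), 1993.

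\bibitem{KKMM20} J.~Kelner, F.~Koehler, R.~Meka, and A.~Moitra. Learning some popular Gaussian graphical models without condition number bounds. In \emph{Adv. NeurIPS}, 2020.

\bibitem{KM17} A.~Klivans and R.~Meka. Learning graphical models using multiplicative weights. In \emph{Proc. FOCS}, 2017.

\bibitem{LY26} J.~Liu and Y.~Yin. Approximating \#BIS in $\exp(\tilde O(n^{1/3}))$ time. arXiv:2611.06657, 2026.

\bibitem{Mon15} A.~Montanari. Computational implications of reducing data to sufficient statistics. \emph{Electronic Journal of Statistics}, 9(2), 2015.

\bibitem{NJLS09} A.~Nemirovski, A.~Juditsky, G.~Lan, and A.~Shapiro. Robust stochastic approximation approach to stochastic programming. \emph{SIAM Journal on Optimization}, 19(4), 2009.

\bibitem{RMC98} O.~Redner, J.~Machta, and L.~Chayes. Graphical representations and cluster algorithms for critical points with fields. \emph{Physical Review E}, 58(3), 1998.

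\bibitem{SB16} T.~Shpakova and F.~Bach. Parameter learning for log-supermodular distributions. In \emph{Adv. NIPS}, 2016. arXiv:1608.05258.

\bibitem{VMLC16} M.~Vuffray, S.~Misra, A.~Lokhov, and M.~Chertkov. Interaction screening: efficient and sample-optimal learning of Ising models. In \emph{Adv. NIPS}, 2016.

\bibitem{WJ08} M.~J. Wainwright and M.~I. Jordan. Graphical models, exponential families, and variational inference. \emph{Foundations and Trends in Machine Learning}, 1(1--2), 2008.

\bibitem{YNL18} Z.~Yang, Y.~Ning, and H.~Liu. On semiparametric exponential family graphical models. \emph{Journal of Machine Learning Research}, 19, 2018.

\end{thebibliography}

\end{document}
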